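# Sharp Rates for Kernel Learning of PDE Solution Operators under Arbitrary Sampling Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Ortega learn the solution operator of a linear boundary value problem of order $s$ by kernel ridge regression at $N$ random points. On source classes of order $\gamma\in(0,1)$, their uniform error bound is at best $N^{-\gamma/(2+2\gamma)}$. We determine the exact order of this error, in the worst case over sampling measures, for every regularization parameter $\lambda\in[0,1]$. On a bounded Lipschitz domain in $\mathbb R^d$, and for kernels of smoothness $2s+r$, it is
$$\lambda^\gamma+N^{-\gamma}+N^{-\frac12-\frac r{2d}}+N^{-\frac12}\lambda^{\frac r{2(d+r)}} .$$
The upper bound has no logarithmic factors and requires no condition on the measure, no ellipticity and no continuity of the coefficients. All four terms are necessary for the Poisson equation. The best rate of the method is therefore $N^{-\min\{\gamma,\,1/2+r/(2d)\}}$. We also find the exact order on general domains, and show that an iterated kernel attains the minimax rate for all $\gamma$ simultaneously.

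## 1. Introduction

When a partial differential equation (PDE) must be solved for many different data, it is useful to approximate its solution operator once, with an error bound that covers a whole class of inputs. We study such bounds for the problem
$$\mathcal L_su=f\ \text{ in }D,\qquad u=g\ \text{ on }\partial D,\tag{1.1}$$
where $D\subset\mathbb R^d$ is a domain and $\mathcal L_s$ is a linear differential operator of order $s$.

Hu and Ortega [8] approximate $\mathcal T:(f,g)\mapsto u$ by regularized collocation in a reproducing kernel Hilbert space (RKHS), at $N$ independent points drawn from an arbitrary probability measure $\mu$ on $\overline D$. *Our goal is to find the best uniform error bound that this method admits in that generality.*

### 1.1. Literature review

The main result of [8, Theorem 3.4] concerns kernels in $C_b^{2s+1}$ and the choice $\lambda\propto N^{-\alpha}$, $0<\alpha<1/2$. It bounds the RKHS error, uniformly over a source class of order $\gamma$, by a multiple of $N^{-\min\{\alpha\gamma,\,1/2-\alpha\}}$. The best exponent is $\gamma/(2+2\gamma)<1/4$. The proof follows the pattern used for noisy data. For that setting, see [2] on inverse learning and [3, 4] on physics-informed regression.

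Exact data allow faster rates. Bach [1] obtained such rates for kernel quadrature, and [21] surveys the related theory of random information. The closest work to ours is that of Long, Peng and Wu [13], who obtain nearly optimal rates for noiseless kernel ridge regression and show that these saturate at their smoothness index $2$, which is $\gamma=1/2$ here. Chen, Luo and Peng [6] adapt this analysis to PDE residuals. The optimal rates in these papers need pointwise control of the degrees of freedom, obtained for instance from symmetry or from a specially chosen sampling density. Fill-distance and superconvergence estimates [26, 9], and the logarithm-free bounds of [10], concern points that fill the domain.

For an arbitrary measure, existing techniques give the following.

- The concentration argument of [1, 13], with the degrees of freedom bounded by $1/\lambda$, gives $(\log N/N)^{\min\{\gamma,1/2\}}$.
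- For smooth kernels on bounded domains, van de Geer's comparison of empirical and population norms [24] removes this logarithm.
- If the covariance eigenvalues are $O(j^{-2\beta})$, the resolvent comparison of [7] gives $N^{-2\beta\gamma/(2\beta+1)}$. For the kernels considered here, $\beta=1/2+r/(2d)$.

We obtain the exponent $\min\{\gamma,\beta\}$, which is strictly larger than all of these for every $\gamma\in(1/2,1)$, and we prove that it is optimal. The upper bounds for $\gamma\le1/2$ follow from the known techniques and are included to complete the statement.

Our proof chains a product empirical process, as do [14, 24], along the partitions given by Talagrand's ellipsoid theorem [23, 25]. We choose approximants that move monotonically from zero to the residual, so that the empirical norms of the increments are square summable. We then match each increment with the part of the covariance spectrum on which it acts.

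### 1.2. Main results

Let $\widehat{\mathcal T}_{\lambda,N}$ be the estimator of [8], and let $\|\cdot\|_{\mathcal F_S^\gamma}$ be the worst RKHS error over the source class of order $\gamma$ and radius $S$. For $r>0$ put
$$\beta=\frac12+\frac r{2d},\qquad \theta=\frac12-\frac1{4\beta}=\frac r{2(d+r)},\qquad \mathcal E(\lambda,\varepsilon)=\lambda^\gamma+\varepsilon^\gamma+\varepsilon^\beta+\varepsilon^{1/2}\lambda^\theta .\tag{1.2}$$
The paper proceeds as follows.

1. Section 2 defines the estimators and a smoothness hypothesis $(\mathrm H_r)$. On a bounded Lipschitz domain, the assumptions of [8] imply $(\mathrm H_1)$, and the Gaussian kernel satisfies $(\mathrm H_r)$ for every $r$.

2. Section 3 contains the upper bounds. Under $(\mathrm H_r)$, for every $\mu$, with probability at least $1-\delta$,
$$\|\widehat{\mathcal T}_{\lambda,N}-\mathcal T\|_{\mathcal F_S^\gamma}\le CS\,\mathcal E\Big(\lambda,\frac{\log(4/\delta)}N\Big)\qquad\text{for all }\lambda\ge0$$
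(Theorem 3.5). For $\lambda\propto N^{-\alpha}$ with any $\alpha>0$, the exponent of [8] is thus replaced by
$$\min\Big\{\alpha\gamma,\ \gamma,\ \frac12+\frac r{2d},\ \frac12+\frac{\alpha r}{2(d+r)}\Big\}.\tag{1.3}$$
On general domains the bound has order $\lambda^\gamma+(\log N/N)^\gamma+N^{-1/2}$. An iterated kernel achieves $N^{-\gamma}$ and $(\log N/N)^\gamma$ in the two settings (Theorem 3.7).

3. Section 4 proves matching lower bounds for all of these rates. Optimality always refers to the worst case over $\mu$. A particular measure may allow faster convergence.

## 2. Methodology

### 2.1. Problem formulation

We use the setting of [8]. The coefficients of $\mathcal L_s$ are bounded Borel functions. Let $P_su$ equal $\mathcal L_su$ in $D$ and $u$ on $\partial D$, so that (1.1) reads $P_su=h$. We assume uniqueness of solutions, so that $\mathcal TP_su=u$.

Let $K$ be a kernel whose RKHS $\mathcal H_K$ embeds continuously in $C_b^s(\overline D)$. This holds under the assumption $K\in C_b^{2s+1}(\overline D\times\overline D)$ of [8]. The space $\mathcal H_K$ is separable. We write $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $U$ for its norm, inner product and closed unit ball.

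The functions $\xi_x=P_s^{(1,0)}K(x,\cdot)$ are bounded in $\mathcal H_K$ and satisfy $P_su(x)=\langle u,\xi_x\rangle$. Multiplying $K$ by a constant only rescales $\lambda$, $S$ and the error, so we assume $\|\xi_x\|\le1$ throughout.

Let $X^{(1)},\dots,X^{(N)}$ be independent with law $\mu$, and let $\mu_N$ be their empirical measure. We write $\mu z=\int z\,d\mu$. The operators called $B_s$ and $B_{s,N}$ in [8] are
$$B=\int\xi_x\otimes\xi_x\,d\mu(x),\qquad B_N=\int\xi_x\otimes\xi_x\,d\mu_N(x).$$
Both are positive semidefinite with trace at most $1$. For $\gamma\in(0,1)$ and $S>0$, the source class and the error of an estimator $\widehat{\mathcal T}$ are
$$\mathcal F_S^\gamma=\{P_sB^\gamma\psi:\|\psi\|<S\},\qquad \|\widehat{\mathcal T}-\mathcal T\|_{\mathcal F_S^\gamma}=\sup_{h\in\mathcal F_S^\gamma}\|\widehat{\mathcal T}h-\mathcal Th\|.$$

**Hypothesis $(\mathrm H_r)$, $r>0$.** *The domain $D$ is bounded and Lipschitz, and $\mathcal H_K$ embeds continuously in the Hölder–Zygmund space $B^{s+r/2}_{\infty,\infty}(D)$.*

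**Remark 2.1.** On such a domain, $K\in C_b^{2s+r}$ with $r\in\mathbb N$ implies $(\mathrm H_r)$. Indeed, the derivative reproducing property [22, Section 4.3] bounds the derivatives of $u$ up to order $s+\lfloor r/2\rfloor$ by $C\|u\|$. This suffices for even $r$. If $r$ is odd and $|a|\le s+\lfloor r/2\rfloor$, then $k=\partial_x^a\partial_y^aK$ is Lipschitz, and
$$|\partial^au(x)-\partial^au(y)|^2\le\|u\|^2\big(k(x,x)-2k(x,y)+k(y,y)\big)\le C\|u\|^2|x-y|.$$

Constants $c,C>0$ may depend on $D,\mathcal L_s,K,r,\gamma$. They never depend on $\mu,N,\lambda,\delta,S$. For $\delta\in(0,1)$ we set
$$\varepsilon=\frac{\log(4/\delta)}N,\qquad\tilde\varepsilon=\frac{\log(4N/\delta)}N .$$

### 2.2. Operator form of the estimator

Let $h(X_N)$ be the vector of sampled values of $h$. The estimator of [8] is
$$\widehat{\mathcal T}_{\lambda,N}h=\sum_{i=1}^Nc_i\xi_{X^{(i)}},\qquad c=(\mathbf G+\lambda NI)^{-1}h(X_N),\qquad \mathbf G_{ij}=\langle\xi_{X^{(i)}},\xi_{X^{(j)}}\rangle .$$
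At $\lambda=0$ we use the pseudoinverse, which gives minimum-norm collocation. Let $R_\lambda=\lambda(B_N+\lambda)^{-1}$ for $\lambda>0$, let $R_0$ be the orthogonal projection onto $\ker B_N$, and put
$$U_\lambda=\{u\in U:\langle B_Nu,u\rangle\le\lambda\}.$$

**Proposition 2.2.** *For every $\lambda\ge0$,*
$$\|\widehat{\mathcal T}_{\lambda,N}-\mathcal T\|_{\mathcal F_S^\gamma}=S\|B^\gamma R_\lambda\|,\qquad R_\lambda U\subset U_\lambda,\qquad\|B_NR_\lambda\|\le\lambda .$$

*Proof.* Let $P_Nu=N^{-1/2}(P_su)(X_N)$, so that $B_N=P_N^*P_N$ and $\mathbf G=NP_NP_N^*$. Then
$$\widehat{\mathcal T}_{\lambda,N}P_su=P_N^*(P_NP_N^*+\lambda)^{-1}P_Nu=u-R_\lambda u.$$
Hence the error equals $S\|R_\lambda B^\gamma\|=S\|B^\gamma R_\lambda\|$. The other two statements follow from the spectral theorem for $B_N$. ∎

### 2.3. An iterated kernel

We also run the same regression, with regularization parameter $\eta^2$, for the kernel $\widetilde K(x,y)=\int\xi_z(x)\xi_z(y)\,d\mu(z)$. This gives
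$$\widetilde{\mathcal T}_{\eta,N}h=\sum_{i=1}^Nc_iB\xi_{X^{(i)}},\qquad c=(\widetilde{\mathbf G}+\eta^2NI)^{-1}h(X_N),\qquad\widetilde{\mathbf G}_{ij}=\langle B\xi_{X^{(i)}},\xi_{X^{(j)}}\rangle .$$
It is a form of Natterer's regularization in Hilbert scales [17]. It uses integrals against $\mu$, but no further values of $h$. With $\Gamma=B^{1/2}B_NB^{1/2}$, the preceding computation gives
$$\widetilde{\mathcal T}_{\eta,N}P_su=BP_N^*(P_NBP_N^*+\eta^2)^{-1}P_Nu=B^{1/2}(\Gamma+\eta^2)^{-1}B^{1/2}B_Nu.\tag{2.1}$$

## 3. Estimation and approximation error bounds

**Approximation error.** We split the error at a level $t\ge\lambda$, $t>0$, which need not vanish with $\lambda$. For $u\in R_\lambda U$ we have $\|B^\gamma u\|\le\|(B+t)^\gamma u\|$ and
$$(B+t)^\gamma u=(B+t)^{\gamma-1}\big[(B_N+t)u+(B-B_N)u\big].$$
Proposition 2.2 gives $\|(B_N+t)u\|\le2t$. Therefore
$$\|B^\gamma R_\lambda\|\le2t^\gamma+\mathcal D(\lambda,t),\qquad\mathcal D(\lambda,t):=\sup_{u\in U_\lambda}\|(B+t)^{\gamma-1}(B-B_N)u\|.\tag{3.1}$$
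We call $2t^\gamma$ the approximation error and $\mathcal D(\lambda,t)$ the estimation error.

**Estimation error.** We need two lemmas, which are proved in the appendix. Let $|u|_P=\sup_x|P_su(x)|$, so that $|u|_P\le\|u\|$. Let $\nu=\mu+\mu_N$, and write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

**Lemma 3.1.** *Under $(\mathrm H_r)$ there are nested partitions $\mathcal A_0=\{U\},\mathcal A_1,\dots$ of $U$, with $\log\#\mathcal A_n\le C2^n$, such that the $|\cdot|_P$-diameter $\rho_n(u)$ of the cell of $\mathcal A_n$ containing $u$ satisfies*
$$\sup_{u\in U}\sum_{n\ge0}4^{n\beta}\rho_n(u)^2\le C.$$

**Lemma 3.2.** *For every bounded measurable function $z$ and every $x\ge1$,*
$$\mathbb P\big(|(\mu-\mu_N)z|>6\sqrt{x/N}\,\|z\|_\nu\big)\le4e^{-x}.$$

Along with the estimation error, we shall establish the comparison
$$B\preceq2B_N+C\eta,\qquad B_N\preceq2B+C\eta\tag{3.2}$$
at a suitable level $\eta$.

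**Proposition 3.3 (Uniform estimation error).** *Assume $(\mathrm H_r)$. With probability at least $1-\delta$, both of the following hold.*

*(i) The comparison (3.2) is valid with $\eta=\varepsilon$.*

*(ii) If $\gamma>1/2$ and $\varepsilon\le1$, then $\mathcal D(\lambda,\lambda+\varepsilon)\le C\mathcal E(\lambda,\varepsilon)$ for all $\lambda\in[0,1]$.*

*Proof.* **Step 1: monotone approximants.** Let $u\in U$ and $F=P_su$. Let $I_n(x)$ be the smallest closed interval containing $P_sv(x)$ for all $v$ in the cell of $\mathcal A_n$ that contains $u$. Define $F_n(x)$ as the point of $I_n(x)$ nearest to $0$. The function $F_n$ depends only on the cell, and it is measurable by separability.

The intervals $I_n(x)$ decrease, contain $F(x)$, and have length at most $\rho_n(u)$. Hence $F_n(x)$ moves monotonically from $F_0(x)=0$ to $F(x)$, and the convergence is uniform. The increments $\chi_n=F_{n+1}-F_n$ satisfy
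$$|F_n|\le|F|,\qquad|\chi_n|\le\rho_n(u),\qquad\sum_n\chi_n^2\le\Big(\sum_n|\chi_n|\Big)^2=F^2.\tag{3.3}$$
For a second element $w\in U$, define $G=P_sw$ and $G_n$ in the same way, and set
$$z_n=F_{n+1}G_{n+1}-F_nG_n=\chi_nG_{n+1}+F_n(G_{n+1}-G_n).$$
Then $FG=\sum_nz_n$ uniformly, and $|z_n|\le|\chi_nG|+\rho_n(w)|F|$.

**Step 2: the event.** As $u$ and $w$ vary, there are at most $\exp(C2^n)$ different functions $z_n$ and $\chi_n^2$. Apply Lemma 3.2 to each, with $x=C'2^n\log(4/\delta)$ and $C'$ large. A union bound shows that, with probability at least $1-\delta$,
$$|(\mu-\mu_N)z|\le C\sqrt{2^n\varepsilon}\,\|z\|_\nu\quad\text{for all }n\ge0,\ u,w\in U,\ z\in\{z_n,\chi_n^2\}.\tag{3.4}$$
We work on this event.

Taking $z=\chi_n^2$ gives $\|\chi_n\|_\nu^2\le2\mu_N\chi_n^2+C\sqrt{2^n\varepsilon}\,\rho_n(u)\|\chi_n\|_\nu$, and so
$$\|\chi_n\|_\nu^2\le4\mu_N\chi_n^2+C2^n\varepsilon\rho_n(u)^2.\tag{3.5}$$

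Next, $\langle(B-B_N)u,w\rangle=\sum_n(\mu-\mu_N)z_n$. Since $\beta>1/2$, Lemma 3.1 gives $\sum_n2^{n/2}\rho_n(w)\le C$. We sum (3.4) and use homogeneity in $w$. For all $u\in U$ and all $w\in\mathcal H_K$, this yields
$$|\langle(B-B_N)u,w\rangle|\le C\sqrt\varepsilon\,\|F\|_\nu\|w\|+C\sum_n\sqrt{2^n\varepsilon}\,\|\chi_nP_sw\|_\nu .\tag{3.6}$$
For $w=u$, the right side is at most
$$C\sqrt\varepsilon\,\|F\|_\nu\le\tfrac13\langle(B+B_N)u,u\rangle+C\varepsilon.$$
This proves (i).

**Step 3: spectral localization.** Let $t=\lambda+\varepsilon$, $u\in U_\lambda$, and $w=(B+t)^{\gamma-1}\psi$ with $\|\psi\|=1$. To prove (ii), we must bound (3.6) by $C\mathcal E(\lambda,\varepsilon)$. By (i), $\|F\|_\nu^2\le Ct$. Since $\|w\|\le t^{\gamma-1}$, the first term is at most $Ct^\gamma$.

For the sum, put
$$a_n=4^{-n\beta},\qquad b_n=\lambda+2^n\varepsilon a_n,\qquad c_n^2=4^{n\beta}\rho_n(u)^2+\lambda^{-1}\mu_N\chi_n^2.$$
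If $\lambda=0$, then $\mu_N\chi_n^2=0$ and the last term is omitted. Lemma 3.1, (3.3), (3.5) and $\mu_NF^2\le\lambda$ give
$$\sum_nc_n^2\le C,\qquad\|\chi_n\|_\infty^2\le c_n^2a_n,\qquad\|\chi_n\|_\nu^2\le Cc_n^2b_n .$$

For each $n$, write $w=w'+w''$, where $w'$ is the component of $w$ in the spectral subspace $\{B+t\le b_n/a_n\}$. By (i) and $|w''|_P\le\|w''\|$,
$$\|\chi_nP_sw'\|_\nu^2\le Cc_n^2a_n\langle(B+t)w',w'\rangle,\qquad\|\chi_nP_sw''\|_\nu^2\le Cc_n^2b_n\|w''\|^2.$$
The spectral measure $\sigma_\psi$ of $B+t$ at $\psi$ is a probability measure on $[t,3]$. The last two bounds give
$$\|\chi_nP_sw\|_\nu^2\le Cc_n^2\int\min\{a_ny,b_n\}\,y^{2\gamma-2}\,d\sigma_\psi(y).$$
By the Cauchy–Schwarz inequality in $n$,
$$\Big(\sum_n\sqrt{2^n\varepsilon}\,\|\chi_nP_sw\|_\nu\Big)^2\le C\sup_{t\le y\le3}y^{2\gamma-2}\big(\Sigma_1(y)+\Sigma_2(y)\big),\tag{3.7}$$
where
$$\Sigma_1(y)=\sum_n2^n\varepsilon\min\{a_ny,\lambda\},\qquad\Sigma_2(y)=\sum_n2^n\varepsilon a_n\min\{y,2^n\varepsilon\}.$$

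**Step 4: summation.** If $\lambda=0$, then $\Sigma_1=0$. Otherwise we split $\Sigma_1$ at $2^n=(y/\lambda)^{1/(2\beta)}$. Both parts are geometric sums, and $2\beta>1$ gives
$$\Sigma_1(y)\le C\varepsilon\lambda^{2\theta}y^{1/(2\beta)}.$$
A power of $y$ attains its maximum on $[t,3]$ at an endpoint. Since $\varepsilon,\lambda\le t$, it follows that
$$y^{2\gamma-2}\Sigma_1(y)\le C(t^{2\gamma}+\varepsilon\lambda^{2\theta}).$$

If $\gamma<\beta$, we use $\min\{y,2^n\varepsilon\}\le y^{2-2\gamma}(2^n\varepsilon)^{2\gamma-1}$ and get
$$y^{2\gamma-2}\Sigma_2(y)\le\varepsilon^{2\gamma}\sum_n4^{n(\gamma-\beta)}\le C\varepsilon^{2\gamma}.$$
If $\gamma\ge\beta$, then $1/2<\beta<1$. Splitting at $2^n=y/\varepsilon$ gives $\Sigma_2(y)\le C\varepsilon^{2\beta}y^{2-2\beta}$, and hence $y^{2\gamma-2}\Sigma_2(y)\le C\varepsilon^{2\beta}$.

In every case (3.7) is at most $C\mathcal E(\lambda,\varepsilon)^2$. ∎

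The next proposition, proved in the appendix, does not use $(\mathrm H_r)$. It covers the unbounded domains allowed in [8].

**Proposition 3.4 (General domains).** *With probability at least $1-\delta$, both of the following hold.*

*(i) The comparison (3.2) is valid with $\eta=\tilde\varepsilon$.*

*(ii) If $\gamma>1/2$, then $\mathcal D(\lambda,\lambda+\tilde\varepsilon)\le C\varepsilon^{1/2}$ for all $\lambda\ge0$ with $\lambda+\tilde\varepsilon\le1$.*

### 3.1. Uniform convergence of the total reconstruction error

**Theorem 3.5 (Convergence rate of the total reconstruction error).** *Let $\mu$ be any probability measure on $\overline D$, and let $\gamma,\delta\in(0,1)$, $S>0$ and $N\ge1$.*

*(a) Under $(\mathrm H_r)$, with probability at least $1-\delta$, simultaneously for all $\lambda\ge0$,*
$$\|\widehat{\mathcal T}_{\lambda,N}-\mathcal T\|_{\mathcal F_S^\gamma}\le CS\Big(\lambda^\gamma+\varepsilon^\gamma+\varepsilon^{\frac12+\frac r{2d}}+\varepsilon^{\frac12}\lambda^{\frac r{2(d+r)}}\Big).$$

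*(b) On any domain, with probability at least $1-\delta$, simultaneously for all $\lambda\ge0$,*
$$\|\widehat{\mathcal T}_{\lambda,N}-\mathcal T\|_{\mathcal F_S^\gamma}\le CS\big(\lambda^\gamma+\tilde\varepsilon^{\,\gamma}+\varepsilon^{1/2}\big).$$

*Proof.* Let $t=\lambda+\varepsilon$ in (a) and $t=\lambda+\tilde\varepsilon$ in (b). We work on the event of Proposition 3.3 or 3.4, respectively. Since $\|B^\gamma R_\lambda\|\le1$, we may assume $t\le1$.

If $\gamma\le1/2$, Hölder's inequality for the spectral measure and (3.2) give
$$\|B^\gamma u\|\le\langle Bu,u\rangle^\gamma\le Ct^\gamma\qquad(u\in U_\lambda).$$
If $\gamma>1/2$, we insert part (ii) of the relevant proposition into (3.1). Proposition 2.2 concludes the proof in both cases. ∎

**Remark 3.6 (Choice of $\lambda$).** One has $\frac12+2\theta\ge\min\{1,\beta\}$. Under $(\mathrm H_r)$, every $\lambda\in[0,N^{-2}]$ therefore gives the rate $N^{-\min\{\gamma,\beta\}}$, without knowledge of $\gamma$ or $r$. This exponent is more than twice $\gamma/(2+2\gamma)$. For the Gaussian kernel we can choose $r$ so large that $\beta\ge1$ and $\theta\ge\gamma-\frac12$. The bound then reduces to $CS(\lambda+\varepsilon)^\gamma$.

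The iterated kernel removes the saturation at $\gamma=\beta$.

**Theorem 3.7 (Convergence rate with the iterated kernel).** *Let $\eta=\varepsilon$ under $(\mathrm H_r)$, and $\eta=\tilde\varepsilon$ otherwise. For every $\mu$, with probability at least $1-\delta$,*
$$\|\widetilde{\mathcal T}_{\eta,N}-\mathcal T\|_{\mathcal F_S^\gamma}\le CS\eta^\gamma\qquad\text{for all }\gamma\in(0,1),\ S>0.$$

*Proof.* We work on the event (3.2). Conjugating its first inequality by $B^{1/2}$ gives
$$B^2\preceq2\Gamma+C\eta B\preceq2\Gamma+\tfrac12B^2+C\eta^2.$$
Thus $(B+\eta)^2\preceq C(\Gamma+\eta^2)$, that is, $\|(B+\eta)(\Gamma+\eta^2)^{-1}(B+\eta)\|\le C$. Consequently,
$$\|B^{1/2}(\Gamma+\eta^2)^{-1}z\|\le C\eta^{-1/2}\|(B+\eta)^{-1}z\|\qquad(z\in\mathcal H_K).\tag{3.8}$$

Let $\|\psi\|<S$. Write $\psi=\psi_1+\psi_2$ according to the spectral subspaces $\{B\ge\eta\}$ and $\{B<\eta\}$, and put $u_i=B^\gamma\psi_i$. By (2.1) and (3.8),
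$$\|u_1-\widetilde{\mathcal T}_{\eta,N}P_su_1\|=\eta^2\|B^{1/2}(\Gamma+\eta^2)^{-1}B^{\gamma-1/2}\psi_1\|\le CS\eta^\gamma.$$
For the second component, $\|u_2\|\le S\eta^\gamma$. Moreover, (2.1), (3.8) and $B_N\preceq C(B+\eta)$ give
$$\|\widetilde{\mathcal T}_{\eta,N}P_su_2\|\le C\eta^{-1/2}\|(B+\eta)^{-1/2}B_Nu_2\|\le C\eta^{-1/2}\|(B+\eta)^{1/2}u_2\|\le CS\eta^\gamma.\qquad∎$$

## 4. Lower bounds and examples

An *estimator* now means any map from the sample points and the values $h(X_N)$ to $\mathcal H_K$. It may depend on $\mu$, $\gamma$ and $S$. We use two observations.

**(O1)** Suppose that a unit vector $v\in\ker B_N$ is a combination of eigenvectors of $B$ with eigenvalues at least $\sigma>0$. Then every estimator has error at least $S\sigma^\gamma$. Indeed, for $0<S'<S$ the inputs $\pm S'\sigma^\gamma P_sv$ belong to $\mathcal F_S^\gamma$ and give the same data.

**(O2)** We have $\|B^\gamma R_\lambda\|\ge\|BR_\lambda\|$, because $\|B\|\le1$. Also, $R_\lambda v=v$ for $v\in\ker B_N$.

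### 4.1. Bounds valid for every equation and kernel

**Proposition 4.1.** *Suppose that the $\xi_x$ span a space of dimension at least two. Let $N\ge1$.*

*(i) There is a measure $\mu$ for which, with probability at least $1/2$, every estimator has error at least $cSN^{-\gamma}$.*

*(ii) For each $\lambda\in(0,1]$ there is a measure $\mu$ for which, with probability at least $1/2$, the error of $\widehat{\mathcal T}_{\lambda,N}$ is at least $cS\lambda^\gamma$.*

*Proof.* Fix a point $x_0$ and a probability measure $\mu^*$ whose covariance $B_*$ has rank at least two. Let $\mu=(1-p)\delta_{x_0}+p\mu^*$. By the min–max principle, the second eigenvalue $\sigma$ of $B$ satisfies $cp\le\sigma\le p$.

For (i), take $p=1/(2N)$. With probability at least $1/2$, all sample points equal $x_0$. The span of the first two eigenvectors contains a unit vector orthogonal to $\xi_{x_0}$, so (O1) applies.

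For (ii), take $p=\lambda$ and a unit eigenvector $e$ with eigenvalue $\sigma$. By Markov's inequality, $\langle B_Ne,e\rangle\le2\sigma$ with probability at least $1/2$. Jensen's inequality then gives
$$\|R_\lambda B^\gamma e\|\ge\sigma^\gamma\langle R_\lambda e,e\rangle\ge\frac{\sigma^\gamma\lambda}{2\sigma+\lambda}\ge c\lambda^\gamma.\qquad∎$$

By Theorem 3.7, the minimax rate under $(\mathrm H_r)$ is therefore $N^{-\gamma}$.

**Remark 4.2.** The exponent $\gamma$ cannot be improved by letting the constant depend on $\mu$. Suppose that $\xi_{x_1},\xi_{x_2},\dots$ are linearly independent, and let $\kappa_k$ be the least eigenvalue of the Gram matrix of the first $k$. Give $x_k$ mass $p_k>0$, where $p_k\le\min\{p_{k-1}/2,\kappa_k^k\}$ for $k\ge2$. The $k$th eigenvalue of $B$ is then at least $p_k^{1+1/k}$. For $N=\lfloor1/(4p_k)\rfloor$, the sample lies in $\{x_1,\dots,x_{k-1}\}$ with probability at least $1/2$. Along this sequence, (O1) gives an error of at least $SN^{-\gamma-o(1)}$.

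### 4.2. Poisson equation

Let $D$ be bounded with smooth boundary, and let $\mathcal L_s=-\Delta$. Let $K$ be a Matérn kernel of order $2+r/2$. Then $\mathcal H_K=H^m(D)$ with equivalent norms, where $m=2+(d+r)/2$ [26]. The Sobolev embedding gives $(\mathrm H_r)$, and $\beta=(m-2)/d$.

**Theorem 4.3 (Sharpness on bounded domains).** *In this setting, for every $N\ge1$ and $\lambda\in[0,1]$ there is a measure $\mu$ such that, with probability at least $1/2$,*
$$\|\widehat{\mathcal T}_{\lambda,N}-\mathcal T\|_{\mathcal F_S^\gamma}\ge cS\,\mathcal E(\lambda,1/N).$$

*Proof.* It suffices to obtain the largest of the four terms, up to a constant. Proposition 4.1 gives the first two. For the other two, let $\mu$ be the average of the uniform probability measures on $D$ and on $\partial D$.

**Test functions.** We use the classical bump construction [18]. Divide a fixed cube in $D$ into $M=k^d$ congruent cubes. Place in the interior of the $j$th cube a rescaled copy $\phi_j$ of a fixed nonzero smooth bump with values in $[0,1]$. Then $\mu\phi_j\asymp\operatorname{Var}_\mu(\phi_j)\asymp1/M$.

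For $\omega\in[-1,1]^M$, scaling and interpolation between integer orders give $\|\sum_j\omega_j\phi_j\|_{H^{m-2}}\le CM^\beta$. The Dirichlet Laplacian has a bounded inverse from $H^{m-2}(D)$ to $H^m(D)$ [12]. So there are $v_\omega,w\in\mathcal H_K$ with
$$P_sv_\omega=M^{-\beta}\sum_j\omega_j\phi_j,\qquad P_sw\equiv1,\qquad\|v_\omega\|+\|w\|\le C.$$

**The third term.** Choose $2N\le M\le2^{d+1}N$. Put $\omega_j=1$ if $\phi_j$ vanishes on the sample, and $\omega_j=0$ otherwise. Then $B_Nv_\omega=0$. At least half of the $\omega_j$ equal $1$, so $\langle Bv_\omega,w\rangle\ge cM^{-\beta}$. By (O2), $\|B^\gamma R_\lambda\|\ge cN^{-\beta}$ for every sample.

**The fourth term.** Let $E=N^{-1/2}\lambda^\theta$. We may assume
$$E\ge\Lambda(\lambda^\gamma+N^{-\gamma}+N^{-\beta})\tag{4.1}$$
for a large constant $\Lambda>1$, since otherwise the previous bounds suffice. In particular, $\lambda>0$ and $\gamma>1/2$.

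Put $M_0=\lambda^{-1/(2\beta)}\ge1$, so that $E=M_0^{-\beta}\sqrt{M_0/N}$. Choose $AM_0\le M\le2^dAM_0$, where $A$ is a large constant to be fixed before $\Lambda$. By (4.1), $(N/M_0)^{\beta-1/2}\ge\Lambda$. Hence $M\le N$ when $\Lambda$ is large. The constants $c,C$ below do not depend on $A$ or $\Lambda$.

Let $Z_j=(\mu-\mu_N)\phi_j$ and $Y=\sum_j|Z_j|$. Since $M\le N$, we have $\mathbb EZ_j^2\asymp(MN)^{-1}$ and $\mathbb EZ_j^4\le C(MN)^{-2}$. Hölder's inequality gives $\mathbb E|Z_j|\ge c(MN)^{-1/2}$, and so $\mathbb EY\ge c\sqrt{M/N}$.

Changing one sample point changes $Y$ by at most $2/N$. The Efron–Stein inequality therefore gives $\operatorname{Var}Y\le2/N$. Take $\omega_j=\operatorname{sign}Z_j$ and $v=v_\omega$. For large $A$, Chebyshev's inequality shows that, with probability at least $3/4$,
$$\langle(B-B_N)v,w\rangle=M^{-\beta}Y\ge cM^{-\beta}\sqrt{M/N}.\tag{4.2}$$

We next replace $v$ by $R_\lambda v$. Let $v'=v-R_\lambda v=(B_N+\lambda)^{-1}B_Nv$. Since $\|B_N^{1/2}v\|\le M^{-\beta}$, the spectral theorem gives
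$$\|v'\|\le\lambda^{-1/2}M^{-\beta},\qquad\|B_N^{1/2}v'\|\le M^{-\beta}.$$
Thus $\lambda^{1/2}M^\beta v'\in U_\lambda$. Apply Proposition 3.3 with $\delta=1/4$, noting that $\varepsilon\le1$ because $N\ge A$. Together with (4.1) and $\|B+\lambda+\varepsilon\|\le3$, it shows that, with probability at least $3/4$,
$$\|(B-B_N)v'\|\le C\lambda^{-1/2}M^{-\beta}E=CM^{-\beta}\sqrt{M_0/N}.\tag{4.3}$$

Finally, $|\langle B_NR_\lambda v,w\rangle|\le C\lambda\le CE/\Lambda$. With probability at least $1/2$, both (4.2) and (4.3) hold, and then
$$\langle BR_\lambda v,w\rangle\ge M^{-\beta}N^{-1/2}\big(c\sqrt M-C\sqrt{M_0}\big)-CE/\Lambda.$$
Fix $A$ so large that the first term is at least a positive constant times $E$. Then fix $\Lambda$ so large that the second term is at most half of that. Observation (O2) completes the proof. ∎

For $r>1$ this kernel belongs to $C_b^5=C_b^{2s+1}$. Letting $r\downarrow1$ shows that the exponent (1.3) with $r=1$ is the best possible under the kernel assumption of [8] on bounded Lipschitz domains.

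### 4.3. Modified Helmholtz equation on a half-space

Let $D$ be a half-space, $\mathcal L_s=1-\Delta$, and $K(x,y)=\frac14+K_0(x-y)$. Here $K_0$ is smooth, compactly supported and positive definite, with $(1-\Delta)^2K_0(0)=\frac14$. This kernel is smooth with bounded derivatives, and $\|\xi_x\|\le1$.

**Theorem 4.4 (Sharpness on general domains).** *In this setting, for every $N\ge2$ and $\lambda\in[0,1]$ there is a measure $\mu$ such that, with probability at least $1/2$,*
$$\|\widehat{\mathcal T}_{\lambda,N}-\mathcal T\|_{\mathcal F_S^\gamma}\ge cS\big(\lambda^\gamma+(\log N/N)^\gamma+N^{-1/2}\big).$$
*For a suitable $\mu$, the lower bound $cS(\log N/N)^\gamma$ holds for every estimator, with the same probability.*

*Proof.* Proposition 4.1 gives the first term. For the others, let $\mu$ be uniform on $M$ interior points $x_1,\dots,x_M$, so far apart that $\langle\xi_{x_i},\xi_{x_j}\rangle=\frac14(1+\delta_{ij})$. The $M$ nonzero eigenvalues of $B$ are at least $1/(4M)$.

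Take $M=\lceil2N/\log N\rceil$. The number of unsampled points has mean $M(1-1/M)^N\to\infty$. Its variance is at most its mean, because the corresponding indicators are negatively correlated. For large $N$, some point is therefore missed with probability at least $1/2$, and (O1) gives the second term. Bounded values of $N$ are covered by Proposition 4.1(i).

Now take $M=2N$, and let $J$ be the set of sampled indices. The functions $\zeta_j=((1-\Delta)K_0)(\cdot-x_j)$ satisfy
$$P_s\zeta_j(x_i)=\langle\zeta_i,\zeta_j\rangle_{\mathcal H_{K_0}}=\tfrac14\delta_{ij}.$$
Put $v=1-4\sum_{j\in J}\zeta_j$. Then $P_sv(x_i)=\mathbf 1_{\{i\notin J\}}$ and $\|v\|^2\le4+4N$. The constant function $1$ has norm at most $2$ and satisfies $P_s1=1$. Thus $B_Nv=0$ and $\langle Bv,1\rangle\ge1/2$, and (O2) gives the third term. ∎

## 5. Conclusions

We have determined, up to constants, the uniform error of the kernel solution operator of [8] as a function of both $N$ and $\lambda$, in the worst case over sampling measures. On bounded domains the method attains the minimax rate $N^{-\gamma}$ when $\gamma\le\frac12+\frac r{2d}$, which covers every $\gamma\in(0,1)$ for the Gaussian kernel. Above that threshold it saturates for Matérn kernels, even under uniform sampling, and the iterated kernel restores the minimax rate. On general domains the minimax rate is $(\log N/N)^\gamma$, and the original method saturates at $N^{-1/2}$.

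## Appendix. Detailed proofs of selected statements

**Proof of Lemma 3.1.**

**Step 1: entropy.** We claim that, for each $n\ge0$,
$$U\text{ can be split into at most }\exp(C2^n)\text{ sets of }|\cdot|_P\text{-diameter at most }C_02^{-n\beta}.\tag{A.1}$$
Estimates of this type go back to [5]. We use the small ball method of Kuelbs and Li [11].

Apply a bounded linear extension operator for $B^{s+r/2}_{\infty,\infty}(D)$ [19]. Expand the extension in sufficiently smooth compactly supported wavelets, normalized in $L^\infty$. The coefficients at level $j$ are at most $C2^{-j(s+r/2)}\|u\|$ [15]. Only $M_j\le C2^{jd}$ wavelets of that level meet $\overline D$. Their supports have bounded overlap, and their derivatives up to order $s$ are $O(2^{js})$. Hence there are $\ell_{j,i}\in U$ with
$$|u|_P\le C\sum_{j\ge0}2^{-jr/2}\max_{i\le M_j}|\langle u,\ell_{j,i}\rangle|.\tag{A.2}$$

Let $k=\lceil n/d\rceil$, and choose $J\ge k$ with $\sum_{j>J}2^{-jr/2}\le2^{-kd\beta}$. Put $\kappa_j=2^{(j-k)r}$ for $j\le k$ and $\kappa_j=2^{(j-k)r/4}$ for $j>k$. Then $\sum_j2^{-jr/2}\kappa_j\le C2^{-kr/2}$. Let $V$ be the span of the $\ell_{j,i}$ with $j\le J$, and set
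$$W=\{v\in V:|\langle v,\ell_{j,i}\rangle|\le\kappa_j\text{ for all }j\le J,\ i\le M_j\}.$$

Let $\mathbf g$ be a standard Gaussian vector in $V$. Šidák's inequality [20] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. It gives
$$-\log\mathbb P(\mathbf g\in W)\le C\sum_{j\le k}2^{jd}(1+k-j)+C\sum_{j>k}2^{jd}e^{-\kappa_j^2/2}\le C2^{kd}.$$
Let $L=2^{kd/2}$. Since $W$ is symmetric, $\mathbb P(\mathbf g\in W+Lv)\ge e^{-L^2/2}\,\mathbb P(\mathbf g\in W)$ for $v\in U\cap V$. A maximal family $\{v_l\}\subset U\cap V$ with disjoint translates $W+Lv_l$ therefore has at most $\exp(C2^{kd})$ members.

By maximality, the projection of any $u\in U$ onto $V$ lies in some $v_l+2W/L$. Then (A.2) gives $|u-v_l|_P\le C2^{-kd\beta}$, which proves (A.1).

**Step 2: nested partitions.** The passage from (A.1) to the lemma is Talagrand's ellipsoid theorem [23]. We prove it by van Handel's interpolation and contraction argument [25].

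Let $a=2^{-\beta-1}/C_0$. For $u\in U$ and $n\ge-1$, let $\pi_nu$ be the minimizer in
$$\Phi_n(u)=\min_{v\in\mathcal H_K}\big\{\|v\|^2+a^24^{n\beta}|u-v|_P^2\big\}\le1.$$
Put $e_n(u)=a2^{n\beta}|u-\pi_nu|_P\in[0,1]$. Testing $\Phi_{n-1}(u)$ with $\pi_nu$ gives $(1-4^{-\beta})e_n(u)^2\le\Phi_n(u)-\Phi_{n-1}(u)$. Hence $\sum_{n\ge0}e_n(u)^2\le2$.

For $u,u'\in U$, let
$$q=a2^{n\beta}|u-u'|_P+e_n(u)+e_n(u'),\qquad\bar v=\tfrac12(\pi_nu+\pi_nu').$$
Testing $\Phi_n(u)$ and $\Phi_n(u')$ with $\bar v$ shows that $\|\pi_nu\|^2$ and $\|\pi_nu'\|^2$ are both at most $\|\bar v\|^2+q^2/4$. By the parallelogram law,
$$\|\pi_nu-\pi_nu'\|\le q.\tag{A.3}$$

Given a cell $A\in\mathcal A_n$, first split it into at most $2^n$ parts, on each of which $e_n$ varies by at most $2^{-n}$. For such a part $A'$, (A.3) places $\pi_n(A')$ in a ball of $\mathcal H_K$ of radius $a2^{n\beta}\operatorname{diam}_PA+2\sup_{A'}e_n$. Split this ball by (A.1), and pull the pieces back to $A'$ through $\pi_n$. This defines $\mathcal A_{n+1}$.

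By construction, $\log\#\mathcal A_{n+1}\le\log\#\mathcal A_n+C2^n$. The triangle inequality and the choice of $a$ give
$$2^{(n+1)\beta}\rho_{n+1}(u)\le\tfrac12\,2^{n\beta}\rho_n(u)+C\big(e_n(u)+2^{-n}\big).$$
Since $\rho_0(u)\le2$, the sequence $(2^{n\beta}\rho_n(u))_n$ is bounded in $\ell^2$, uniformly in $u$. ∎

**Proof of Lemma 3.2.** We use the Vapnik–Chervonenkis symmetrization. Let $\mu_N'$ be an independent copy of $\mu_N$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$,
$$|(\mu-\mu_N')z|\le2\sqrt{\mu z^2/N}\qquad\text{and}\qquad\mu_N'z^2\le4\mu z^2.$$
This event is independent of the event in the lemma. Together they imply
$$|(\mu_N-\mu_N')z|>2\sqrt{x/N}\,(\mu_Nz^2+\mu_N'z^2)^{1/2}.$$
Exchange each pair of sample points at random, and apply Hoeffding's inequality to the resulting sum of random signs. It shows that the last event has probability at most $2e^{-x}$. ∎

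**Proof of Proposition 3.4.** We use Minsker's inequality [16, Section 3]. Let $Z_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le L$. Let $V=\sum_i\mathbb EZ_i^2$ and $x\ge\|V\|^{1/2}+L/3$. Then
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>x\Big)\le14\,\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+Lx/3}\Big).$$

Fix $j\ge0$, let $\tau_j=2^{-j}$, and put $\zeta_i=(B+\tau_j)^{-1/2}\xi_{X^{(i)}}$. Let $Z_i$ be the direct sum of $\zeta_i\otimes\zeta_i-\mathbb E(\zeta_i\otimes\zeta_i)$ and an independent symmetric scalar $\pm\tau_j^{-1/2}$. The second moment of the first block is at most $\tau_j^{-1}B(B+\tau_j)^{-1}$. So we may take $L=1/\tau_j$, and we have $\|V\|=N/\tau_j$ and $\operatorname{Tr}V/\|V\|\le2/\tau_j$.

Let $l_j=j+\log(4/\delta)$. By a union bound, with probability at least $1-\delta$, for all $j\ge0$,
$$\|(B+\tau_j)^{-1/2}(B-B_N)(B+\tau_j)^{-1/2}\|\le C\Big(\sqrt{\frac{l_j}{N\tau_j}}+\frac{l_j}{N\tau_j}\Big).\tag{A.4}$$
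If $\tau_j\ge\tilde\varepsilon$, then $l_j\le2N\tilde\varepsilon$, so the second term is at most a constant times the first.

For a large constant $C_1$, choose $\tau_j\in[C_1\tilde\varepsilon,2C_1\tilde\varepsilon)$. Then (A.4) is at most $1/2$, which proves (i). If no such $j$ exists, then $C_1\tilde\varepsilon>1$ and (i) is trivial.

For (ii), let $t=\lambda+\tilde\varepsilon\le1$, and let $J$ be the largest index with $\tau_J\ge t$. Let $\Pi_j$ be the spectral projection of $B$ on $(\tau_j/2,\tau_j]$ for $j<J$, and on $[0,\tau_J]$ for $j=J$.

For $u\in U_\lambda$ and $j\le J$, part (i) gives $\|(B+\tau_j)^{1/2}u\|^2\le C\tau_j$. Then (A.4) yields $\|\Pi_j(B-B_N)u\|\le C\sqrt{\tau_jl_j/N}$. On the range of $\Pi_j$ we have $B+t\succeq\tau_j/2$. Since $\gamma>1/2$,
$$\mathcal D(\lambda,t)\le C\sum_{j\le J}\tau_j^{\gamma-1/2}\sqrt{l_j/N}\le C\varepsilon^{1/2}.\qquad∎$$
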